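# The Cost of Early Promises in Network Calendaring

Claude

*Autonomous unpublished manuscript*

**Abstract–** A calendaring system tells each transfer, ahead of its deadline, what fraction of its demand will get through. The evaluation of TEMPUS plots this promise against the age of the transfer. We ask which such curves can be guaranteed. A planner follows the curve $\varphi$ if every transfer, a fraction $x$ into its lifetime, holds a promise of $\varphi(x)$ times the offline max-min fraction. For divisible traffic, constant link capacities and continuous time, we determine the capacity that a deterministic planner needs, within a factor of 40, for every network and every curve. It is

$$\Theta\Big(\int\big(\rho+\min\{1/x,\ \ln\Lambda\}\big)\,d\varphi(x)\Big),$$

where $\rho$ is the capacity needed merely to meet feasible deadlines online and $\Lambda$ is a known bound on overload. With unbounded overload, no straight line of positive slope can be guaranteed. Our planner, FIDES, moves traffic that it has already booked. For planners that never do so, we determine the worst-case cost over $m$-link networks, up to constants, for every curve that is complete by mid-life. A single promise at age $x\le 1/2$ costs them $\Theta(\log(2m)/x)$, against $O(\log(2m)+1/x)$ for FIDES.

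**Categories and Subject Descriptors**

C.2.1 [Computer-Communication Networks]: Network Architecture and Design

**Keywords**

Calendaring; deadlines; promises; max-min fairness; online algorithms

## 1. INTRODUCTION

A promise is a statement about the future that its maker may not take back.

Kandula, Menache, Schwartz and Babbula [11] made promises central to traffic engineering between datacenters. Their system, TEMPUS, guarantees each long-running transfer a fraction of its demand and raises that fraction over time. Figure 9 of their paper shows the average promise as a function of age. On their workloads it exceeds 80% of the offline value after a fifth of the lifetime.

An operator might wish to write such a curve into a service agreement. This calls for a planner with three properties:

1. Every promise is kept, whatever arrives later.
2. At every age, every request holds the advertised share of what an offline oracle could guarantee to all requests.
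3. The guarantee does not deteriorate as the horizon grows or the timesteps shrink.

These goals conflict. The oracle's fraction falls as requests arrive, but old promises stay at their old level and occupy capacity that newcomers need. In addition, an online scheduler on a network may need extra capacity even if it promises nothing. The obvious way to promise early is to deliver early, but we show that this multiplies the cost of earliness by the logarithm of the network size.

We present FIDES, a planner for which the cost of being early and the cost of being online *add*. It wraps any online deadline scheduler. With a best scheduler inside, it is optimal up to an absolute constant on each individual network and for each curve (Theorem 2). Under unbounded overload, the matching lower bound is a simple budget: every curve that can be offered without extra capacity satisfies

$$\int \frac{d\varphi(x)}{x}\le 1. \tag{1}$$

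We then study planners that back promises by bookings which they never move, as the core of TEMPUS does. Over $m$-link networks, and for curves complete by mid-life, their best horizon-independent guarantee is within a constant of that of a planner that books nothing (Theorems 3 and 4). In this worst-case sense, the value of a calendar lies in the freedom to rebook.

To our knowledge, the attainable promise curves have not been characterized before, even on one link.

## 2. A MODEL OF PROMISES

### 2.1 Requests, Planners and Curves

**Requests.** A network has $m$ links with constant capacities $c_e>0$, and a nonempty catalogue of admissible path sets. Request $i$ is revealed at time $a_i\ge0$. It has a deadline $d_i>a_i$, a demand $D_i$ and a path set $\mathcal P_i$ from the catalogue. Its *lifetime* is $\ell_i=d_i-a_i$, and it has *age* $x$ at time $a_i+x\ell_i$. An instance is a finite set of requests.

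Time is continuous, and the ratio between lifetimes is unrestricted. We omit the advance notice, high-priority traffic and secondary utility of [11].

**Load.** A schedule assigns each request a measurable rate on each of its paths during $[a_i,d_i]$. Its *load* at a given time is the largest ratio of traffic to capacity on a link. Allocations beyond a request's demand are left idle.

Let $\lambda(I)$ be the least peak load that delivers every demand of instance $I$. We call $I$ *feasible* if $\lambda(I)\le1$. The offline max-min fraction of [11] is

$$\alpha^*(I)=\min\{1,\ 1/\lambda(I)\}.$$

**Planners.** A planner is a deterministic online algorithm that chooses rates and maintains a nondecreasing promise $\alpha_i(\tau)$ for each request. It must deliver $\alpha_i(d_i)D_i$ by the deadline.

A *curve* is a nondecreasing, right-continuous function $\varphi:[0,1]\to[0,1]$. The measure $d\varphi$ includes an atom of size $\varphi(0)$ at zero. Fix a known overload bound $\Lambda\in[1,\infty]$. A planner *follows $\varphi$ at load $C$* if, whenever $\lambda(I)\le\Lambda$, its load is at most $C$ and

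$$\alpha_i(a_i+x\ell_i)\ \ge\ \varphi(x)\,\alpha^*(I)\qquad\text{for all } i \text{ and all } x\in[0,1].$$

The *cost* $C(\varphi)$ is the infimum of such loads. A planner with load $C\ge 1$ can be scaled down to offer $\varphi/C$ on the actual network.

**The cost of being online.** Let $\rho\ge1$ be the infimum load at which an online scheduler completes every feasible instance on the given network. On one link, earliest deadline first (EDF) gives $\rho=1$ [9]. Theorem 3 shows that $\rho\le36\ln(2m)$ always. We do not claim that this bound is tight, and Theorem 2 holds whatever the value of $\rho$.

### 2.2 Guidelines for Early Promises

| Request | Arrival | Deadline | Demand | $\alpha^*$ so far | Volume promised at age 0.2 |
|---|---|---|---|---|---|
| $R_1$ | 0 | 10 | 10 | 1 | 8 |
| $R_2$ | 3 | 10 | 10 | 1/2 | 4 |

*Figure 1: Promising 80% of $\alpha^*$ at age 0.2 on a unit link.*

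**A drop in the fair fraction creates debt.** In Figure 1, the planner must promise 8 units at time 2, since $R_1$ may be the only request. It later owes 12 units on a link that carries 10.

**Debt takes time to create.** A promise at age $x$ to a request of lifetime $\ell$ can occupy the network for time $\ell$. But if $\alpha^*$ drops during the first $x\ell$ time units, the planner simply promises less. Debt should therefore accrue at a rate of about $1/x$. Moreover, $\alpha^*$ can halve only $\log_2\Lambda$ times.

## 3. OVERVIEW OF FIDES

The guidelines suggest charging a curve

$$B(\varphi)=\int_{[0,1]}\min\{1/x,\ \ln\Lambda\}\ d\varphi(x),\qquad\text{where } 1/0=\infty .$$

**Throttling.** FIDES starts a new phase whenever the offline load doubles. The requests of each phase go to their own copy of an online scheduler, BASE. At each phase change, the rates of all older copies are halved. The copies then use load $O(\rho)$ in total.

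**Repaying.** Throttling leaves some promised requests short. Repaying them along BASE's schedule could cost $\rho/x$. However, a class of requests is completely known once its phase is over, so it has an *offline* schedule of load 1. FIDES repays requests with distant deadlines along that schedule. It uses BASE's schedule only for nearby deadlines.

**Takeaways.** Each repayment has a heavy, short part and a light, long part. Playing the repayments in EDF order, ahead of schedule where necessary, costs $O(\rho)$ for the short parts and $O(1/x)$ for the long ones.

## 4. DESIGN OF FIDES

We first treat a single promise (§4.1) and then general curves (§4.2). All proofs are in the Appendix. Since costs are infima, we write $\rho$ also for the load of BASE, which can be taken arbitrarily close to it.

### 4.1 A Single Promise

Fix $x\in[0,1]$ with $\min\{1/x,\ln\Lambda\}<\infty$. Request $i$ is to receive its whole promise at time $\tau_i=a_i+x\ell_i$.

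#### 4.1.1 The algorithm

**Phases.** Let $j(\tau)$ be the least integer $j\ge0$ such that the requests that have arrived by time $\tau$ have $\lambda\le2^j$. Then

$$\alpha^*(I)\le 2^{1-j(\tau)}\qquad\text{for every }\tau. \tag{2}$$

Let $s_j$ be the first time $\tau\ge0$ with $j(\tau)\ge j$. *Phase* $j$ is $[s_j,s_{j+1})$. Phases may be empty, and the last one never ends. *Class* $j$ consists of the requests that arrive in phase $j$, with demands multiplied by $2^{-j}$. Every class is feasible.

**Tapes.** A *tape* is a schedule on an interval $[t_n,t_n+L_n]$, together with a bound $w_n>0$ on its load. It is issued at time $t_n$ and involves only requests that have already arrived. Its read position starts at $t_n$.

A *player of load $C$* takes the unfinished tapes with the smallest position and advances them together at speed $C/\sum w_n$, where the sum is over those tapes. It transmits the traffic that it reads, so its load is at most $C$. The set being advanced changes finitely often.

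```
when request i arrives, in phase j:
    pass it, with demand 2^(-j) D_i, to the copy BASE_j

at time τ_i:
    promise request i the fraction min{1, 2^(1 - j(τ_i))}

when phase k ends, at time s = s_(k+1), for each j ≤ k:
    Δ ← s - s_j
    creditors ← requests of class j with τ_i < s < d_i
    a creditor is near if d_i ≤ s + Δ, and far otherwise
    O_j ← an offline schedule of class j with load at most 1
    short tape ← BASE_j after s, for near creditors,
                 plus O_j before s, delayed by Δ, for far creditors
    long tape  ← O_j after s, for far creditors
    multiply the rates on both tapes by 2^(j-k) and issue them

at every time t:
    send the rates of each BASE_j, times μ_j(t) = 2^(1 + j - j(t))
    play the short tapes at load 8(ρ + 1)
    play the long tapes at load 4 + 4 min{1/x, ln Λ}
```

*Figure 2: FIDES for a single promise at age $x$.*

Each copy $\mathrm{BASE}_j$ is a simulation and is unaware of its multiplier. Class $j$ has no arrivals from time $s$ on, so both tapes can be computed at that time.

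#### 4.1.2 Analysis

**Theorem 1.** *On every instance with $\lambda(I)\le\Lambda$, the planner of Figure 2 promises each request at least $\alpha^*(I)$ at age $x$, keeps every promise, and has load at most $24\rho+4\min\{1/x,\ln\Lambda\}$.*

Note that load $\rho$ is needed even to deliver $\alpha^*$ by the deadline. Announcing the outcome at age $1/\rho$ therefore costs only a constant factor more.

### 4.2 General Curves

A curve is a mixture of single promises. Fix $\gamma\in(0,1)$. For each $n\ge1$, FIDES runs Figure 2 at age $\gamma^n$, with rates and promises multiplied by $\varphi(\gamma^{n-1})-\varphi(\gamma^n)$. If $\varphi(0)>0$, it also runs a copy at age 0 with weight $\varphi(0)$.

One might hope that a better planner could share capacity between promises made at different ages. The next theorem shows that this saves at most a constant factor.

**Theorem 2.** *For every network, every $\Lambda\in[1,\infty]$ and every curve $\varphi$,*

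$$\max\{\rho\,\varphi(1),\ B(\varphi)/4\}\ \le\ C(\varphi)\ \le\ 24\rho\,\varphi(1)+4B(\varphi).$$

*If $\Lambda=\infty$, then moreover $C(\varphi)\ge\int d\varphi(x)/x$.*

The last statement gives (1). Under unbounded overload it forces $\varphi(x)\le x$, so guaranteeing 80% at age 0.2 takes at least four times the capacity.

The budget is stronger than this pointwise bound. On one link, each point of a suitably shallow straight line can be guaranteed separately, yet the whole line has infinite cost. The curve $x/\ln^p(e/x)$ has finite cost exactly when $p>1$.

## 5. PLANNERS WITH FIXED BOOKINGS

A planner has *fixed bookings* if it keeps a calendar of rates for each request, never lowers an entry, and transmits according to the calendar. It may promise only volume that has been sent or booked. Paths may be chosen at the time of transmission.

Apart from its corrections for high-priority traffic and failures, TEMPUS has this form, whichever function $\beta$ it uses to withhold future capacity. So does any planner that promises only what it has already delivered.

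Put $M=2m$ and define

$$S_r=\sup\{\varphi(x)/x:\ M^{-r-1}<x\le M^{-r}\},\qquad A(\varphi)=\ln M\cdot\sum_{r\ge0}S_r .$$

### 5.1 A Planner That Books Nothing

For feasible instances, run one *lane* for each $r\ge0$. At each moment, lane $r$ lists the requests of age at most $M^{-r}$ in order of increasing lifetime. It serves the longest prefix of this list that can be routed at rates $2S_rD_i/\ell_i$ within load $36S_r\ln M$.

For general instances, run one copy of this scheme per class, with the multipliers $\mu_j(t)$ of Figure 2.

### 5.2 Analysis

**Theorem 3.** *On every $m$-link network and for every $\Lambda$, if $A(\varphi)<\infty$, this planner follows $\varphi$ at load $144A(\varphi)$ while promising only what it has delivered. Also, $\rho\le36\ln(2m)$.*

**Theorem 4.** *Consider a line of $m$ unit links on which every subpath is admissible, and let $\varphi(1/2)=\varphi(1)$. A planner with fixed bookings that follows $\varphi$ needs load at least $A(\varphi)/20$, even when $\Lambda=1$.*

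Note that Theorem 4 uses a very wide range of lifetimes. It concerns guarantees that are independent of the horizon. With a bounded number of timesteps, fixed bookings can do better (§7).

## 6. COMPARISON

| Curve | Best planner, $\Lambda=\infty$ | Best planner, $e\le\Lambda<\infty$ | Fixed bookings, worst $m$-link network |
|---|---|---|---|
| Everything on arrival | $\infty$ | $\rho+\ln\Lambda$ | $\infty$ |
| Everything at age $x\in(0,1/2]$ | $\rho+1/x$ | $\rho+\min\{1/x,\ln\Lambda\}$ | $\ln(2m)/x$ |
| The ramp $\min\{2x,1\}$ | $\infty$ | $\rho+\ln\ln\Lambda$ | $\infty$ |

*Table 1: Costs up to absolute constants, from Theorems 2–4.*

**Value of rebooking.** Take large $m$, unbounded overload and a single promise at age $1/\ln(2m)$. FIDES needs load $O(\log m)$ on every network. Fixed bookings need load $\Omega(\log^2m)$ on the line.

**Value of gradual promises.** Replacing a promise on arrival by a ramp reduces the effect of overload from $\ln\Lambda$ to $\ln\ln\Lambda$. This gives worst-case support to the choice in [11] of letting promises grow.

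## 7. RELATED WORK

Promise curves and the benchmark $\alpha^*$ come from TEMPUS [11]. That paper measures the curves and analyzes its solver, but proves no guarantee relative to the offline oracle.

Commitment in machine scheduling is the closest theoretical topic. Azar et al. [2] and Chen et al. [6] require a scheduler to accept or reject a job some time before its deadline. Their objective is the value or number of completed jobs, under slack assumptions. The reduction in [2] simulates a scheduler on shortened windows and executes the accepted jobs by EDF. FIDES borrows this pairing of a simulation with EDF. It leaves the windows intact, since the gadget of §A.4 shows that shortening them to a fraction $x\le1/2$ can cost $\Omega(\log(2m)/x)$ even offline.

Online routing gives the best earlier bounds that we know for our question. The method of Aspnes et al. [1], applied with one resource per link and timestep, books every feasible instance on arrival at load $O(\log(mT))$, where $T$ is the number of timesteps. Goel et al. [8] and Buchbinder and Naor [5] study online fairness without deadlines. Bansal et al. [4] minimize peak speed on one machine. None of these works relates the size of a guarantee to the time at which it is given. Theorem 2 does so tightly and without dependence on $T$.

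Several of our tools are standard. Doubling an estimate of the optimum appears in [1]. The $\ln\Lambda$ cost of an immediate promise parallels one-way trading [7]. Rates proportional to $D_i/\ell_i$ are the Average Rate rule of Yao et al. [12]. Lemma 2 is an inequality of John–Nirenberg type [10]. Repeatedly narrowing in on a loaded region, as in §A.4, follows Azar, Naor and Rom [3].

## 8. CONCLUDING REMARKS

We have determined, up to constants, what it costs to guarantee a promise curve. A unit of promise made at age $x$ costs $\rho+\min\{1/x,\ln\Lambda\}$, and these charges add over the curve. Attaining this bound in general requires moving booked traffic.

Our constants are not optimized, and we have not evaluated FIDES on traces. Our benchmark is the common fraction $\alpha^*$. Per-request fair shares, varying capacities and the exact effect of a bounded horizon on fixed bookings are not treated here.

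## APPENDIX

### A.1 Proof of Theorem 1

We begin with the usual EDF argument, stated for tapes.

**Lemma 1.** *Suppose that for all $u\le v$,*

$$\sum_{n:\ u\le t_n\le v}w_n\min\{L_n,\ v-u\}\le C(v-u). \tag{3}$$

*Then a player of load $C$ sends all traffic no later than its time on the tape.*

*Proof.* Suppose that at time $t$ an unfinished tape has position $v<t$. Let $u$ be the start of the maximal interval ending at $t$ throughout which some unfinished tape has position at most $v$.

Positions never decrease. By maximality, every tape issued before $u$ has finished or passed $v$ before time $u$. Hence the late tape was issued in $[u,v]$, and in particular $u\le v$.

During $[u,t]$ the player reads only positions at most $v$, on tapes issued in $[u,v]$. The distances it advances, weighted by $w_n$, sum to $C(t-u)$. By (3) this sum is at most $C(v-u)$, a contradiction. ∎

**The tapes are valid.** Fix $j\le k$, and let $s=s_{k+1}$ and $\Delta=s-s_j$.

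The part of $O_j$ before $s$ lies in $[s_j,s]$. After the delay it lies in $[s,s+\Delta]$, which is inside the window of every far creditor. Near creditors finish by $s+\Delta$. So the short tape has length at most $\Delta$ and load at most $(\rho+1)2^{j-k}$.

Every creditor satisfies $x\ell_i<s-a_i\le\Delta$. So the long tape, which ends at the last creditor's deadline, has length at most $\Delta/x$. Its load is at most $2^{j-k}$.

**The players keep up.** Consider tapes indexed by $j\le k$, issued at $s_{k+1}$, with loads $w2^{j-k}$ and lengths at most $\kappa(s_{k+1}-s_j)$. For every index $h$,

$$\sum_{(j,k):\ j\le h\le k}2^{j-k}\le4. \tag{4}$$

Split the tapes issued in $[u,v]$ into two groups.

- If $s_j\ge u$, then phases $j,\dots,k$ lie in $[u,v]$. Write $s_{k+1}-s_j$ as the sum of their lengths and apply (4) to each phase. This group contributes at most $4w\kappa(v-u)$ to (3).
- If $s_j<u$, then $j\le h\le k$, where $h$ is the largest index with $s_h<u$. By (4), this group contributes at most $4w(v-u)$.

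Thus (3) holds with $C=4w(1+\kappa)$. This is $8(\rho+1)$ for the short tapes and $4+4/x$ for the long tapes.

Also, at most $\lceil\log_2\Lambda\rceil$ phases end, and each issues long tapes of total load at most 2. So the long tapes satisfy (3) with $C=2\lceil\log_2\Lambda\rceil\le4+4\ln\Lambda$ as well.

By Lemma 1, all tape traffic is sent between its issue time and its time on the tape. It therefore stays within its request's window.

**The promises are kept.** Let request $i$ be in class $j$, and let $\sigma_i(t)$ be its rate in $\mathrm{BASE}_j$. We may assume $\int\sigma_i=2^{-j}D_i$.

Whenever $\tau_i<s_{k+1}<d_i$, the tapes give $i$ at least $2^{j-k}\int_{s_{k+1}}^{d_i}\sigma_i$. For a near creditor this is immediate. A far creditor receives $2^{j-k}$ times its entire scaled demand. The total delivered to $i$ is therefore at least

$$\int\Big(\mu_j(t)+\sum_{k:\ \tau_i<s_{k+1}\le t}2^{j-k}\Big)\sigma_i(t)\,dt .$$

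For $t<\tau_i$, the bracket is $\mu_j(t)\ge\mu_j(\tau_i)$. For $t\ge\tau_i$, the sum runs over $j(\tau_i)\le k<j(t)$, and the bracket equals $\mu_j(\tau_i)$. Hence $i$ receives at least

$$\mu_j(\tau_i)\,2^{-j}D_i=2^{1-j(\tau_i)}D_i .$$

This covers its promise, which is at least $\alpha^*$ by (2).

**The load.** The multipliers $\mu_j(t)$ with $j\le j(t)$ sum to at most 4. The total load is at most

$$4\rho+8(\rho+1)+4+4\min\{1/x,\ln\Lambda\},$$

and $\rho\ge1$ completes the proof. ∎

### A.2 Proof of Theorem 2

**Upper bound.** Assume $B(\varphi)<\infty$. The mixture of §4.2 moves the mass of $d\varphi$ at each age $x$ to an age in $[\gamma x,x]$, so it follows $\varphi$. By Theorem 1, its load is at most $24\rho\varphi(1)+4B(\varphi)/\gamma$. Let $\gamma\to1$.

**Lower bounds.** Let a planner follow $\varphi$ at load $C$. On feasible instances it delivers a fraction $\varphi(1)$ of every demand. Rescaling its rates gives $C\ge\rho\varphi(1)$.

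Next, use a single path set from the catalogue. Choose the unit of volume so that its largest total rate at load 1 equals 1. It then behaves as a unit link.

Fix $q>1$ and an integer $K\ge1$ with $q^{K-1}\le\Lambda$. Let $\delta$ be the reciprocal of a positive integer. At each time $n=0,\dots,K-1$, release one request of each lifetime $\delta,2\delta,\dots,K-n$, with demand $\delta(1-1/q)q^n$.

Let $I_n$ consist of rounds $0,\dots,n$. Serving each request in the last $\delta$ time units of its window gives

$$\lambda(I_n)\le(1-1/q)\sum_{h\le n}q^h\le q^n .$$

So every $I_n$ obeys the overload bound, and $\alpha^*(I_n)\ge q^{-n}$.

Before time $n+1$, the planner cannot distinguish the full instance from $I_n$. A request of round $n$ with lifetime $\ell$ must therefore be promised at least $q^{-n}$ times the $d\varphi$-measure of $\{x:x\ell<1\}$. Summing over $\ell$, the volume promised to round $n$ is at least

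$$(1-1/q)\int\big(\min\{K-n,\ 1/x\}-\delta\big)\,d\varphi(x).$$

All rounds must be served within $[0,K]$. Letting $\delta\to0$ gives

$$C\ \ge\ (1-1/q)\int\frac1K\sum_{h=1}^{K}\min\{h,\ 1/x\}\ d\varphi(x).$$

If $\Lambda=\infty$, let $q,K\to\infty$. Monotone convergence gives $C\ge\int d\varphi/x=B(\varphi)$.

Otherwise take $q=e$ and $K=\lfloor\ln\Lambda\rfloor+1$. Since $\min\{h,1/x\}\ge(h/K)\min\{K,1/x\}$, we obtain $C\ge\frac12(1-1/e)B(\varphi)\ge B(\varphi)/4$. ∎

### A.3 Proof of Theorem 3

**Lemma 2.** *Let finitely many intervals $H_k$ have weights $v_k\ge0$ such that $\sum_{H_k\subseteq J}v_k\le|J|$ for every interval $J$. Given an interval $H$, put*

$$F(t)=\sum_{k:\ t\in H_k,\ |H_k|\le|H|}\frac{v_k}{|H_k|}.$$

*Then $\int_He^{F/6}\le2|H|$.*

*Proof.* Expand $\int_HF^n$. At the price of a factor $n!$, keep only the tuples with $|H|\ge|H_{k_1}|\ge\dots\ge|H_{k_n}|$. In a nonzero term, each interval of this list meets its predecessor. The term is at most

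$$v_{k_n}\prod_{h<n}\frac{v_{k_h}}{|H_{k_h}|}.$$

The intervals that meet a given interval $J$ and are no longer than $J$ lie in an interval of length $3|J|$. Their total weight is thus at most $3|J|$. Summing over $k_n,k_{n-1},\dots,k_1$ in turn gives $\int_HF^n\le n!\,3^n|H|$. The exponential series now gives the claim. ∎

Take a feasible instance, with an offline schedule of load at most 1 that delivers exactly the demands. Fix a lane $r$. Put $X=M^{-r}$ and $H_k=[a_k,a_k+X\ell_k]$.

For a link $e$, let $v_k$ be $X/c_e$ times the volume of request $k$ that the offline schedule sends over $e$. If $H_k\subseteq[u,v]$, then $[a_k,d_k]\subseteq[u,\ u+(v-u)/X]$. So these weights satisfy the hypothesis of Lemma 2.

Fix a request $i$, and let $F_e$ be the function of Lemma 2 for link $e$ and $H=H_i$. At time $t\in H_i$, route the prefix of the list that ends at $i$ in the offline schedule's overall path proportions. This loads link $e$ by at most $2S_rF_e(t)$. Hence the lane serves $i$ unless $F_e(t)>18\ln M$ for some $e$.

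By Markov's inequality, these exceptional times have measure at most

$$m\cdot\frac{2|H_i|}{M^3}\le\frac{X\ell_i}{2M}.$$

For $x\in(X/M,X]$, request $i$ has therefore been served for time at least $x\ell_i/2$ by age $x$. It has received at least $S_rxD_i\ge\varphi(x)D_i$.

The lanes cover all $x>0$, and $A(\varphi)<\infty$ forces $\varphi(0)=0$. Their total load is at most $36A(\varphi)$. Lane 0 alone, run with $S_0=1$, completes every request, so $\rho\le36\ln M$.

For a general instance, the multipliers increase the load bound by a factor of at most 4. They are nonincreasing in time. So a class-$j$ request that has age $x$ at time $\tau$ has received at least $\mu_j(\tau)\varphi(x)2^{-j}D_i$. By (2), this is at least $\varphi(x)\alpha^*D_i$. ∎

### A.4 Proof of Theorem 4

Suppose that a planner with fixed bookings follows $\varphi$ at load $C$, where $0<C<A(\varphi)/20$.

**A tree of requests.** Let $h=\lfloor\log_2m\rfloor$. Divide $[0,1)$ into $2^h$ equal slots, and let the first $2^h$ links own them in order.

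For $x\in(0,1/2]$, the instance $T(x)$ has one request for each dyadic interval $Q\subseteq[0,1)$ with $|Q|\ge2^{-h}$. The request arrives at the left end of $Q$ and has lifetime $\ell=|Q|/x$ and demand $\ell/5$. Its path consists of the links whose slots lie in $Q$. It reaches age $x$ at the right end of $Q$, which we call its *checkpoint*.

A child of $Q$ arrives at most $x\ell/2\le\ell/4$ later and has lifetime $\ell/2$. So all descendants' windows lie in the first three quarters of the window of $Q$. Disjoint dyadic intervals have link-disjoint paths. Hence we can give every request rate 1 throughout the last quarter of its window, at load 1. These last quarters lie in

$$\big[\,3/(4mx),\ 1/x\,\big]. \tag{5}$$

**The gadget.** Since $\varphi(1/2)=\varphi(1)$, we can choose $x_r\in[M^{-r-1},\min\{M^{-r},1/2\}]$ with $\varphi(x_r)/x_r$ at least $S_r$ or arbitrarily close to it. Also $h+1\ge\frac12\ln M$. We can therefore choose these points, and a finite set $R$ of indices of equal parity, so that

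$$V:=\frac{h+1}{5}\sum_{r\in R}\frac{\varphi(x_r)}{x_r}>C .$$

The gadget is the union of the trees $T(x_r)$ for $r\in R$. If $r'\ge r+2$, then $x_{r'}\le x_r/(2m)$, so the intervals (5) are disjoint. The last-quarter schedule thus has load 1 for the whole gadget. Let the gadget have $N$ requests and lie in $[0,Z]$.

Each of the $h+1$ levels of a tree has intervals of total length 1. So when $\alpha^*=1$, the volumes promised at the checkpoints sum to at least $V$.

At any time $t\in[0,1)$, all requests with $t\in Q$ cross the link that owns $t$. So the volumes sent before the checkpoints sum to at most $C$. Some request must therefore have volume at least $(V-C)/N$ booked in the future at its checkpoint.

Put $\delta=(V-C)/(NZ)$. We can copy the gadget into any interval $J$, scaling times and demands by $|J|/Z$. Provided that the instance containing this copy is feasible, some request of the copy has a future booking of volume at least $\delta|J|$ at its checkpoint.

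**Stacking bookings.** Let $b(t)$ be the total rate currently booked for time $t$, and put $\varepsilon=\delta/(2C)$. We construct nested intervals $J_0\supset J_1\supset\cdots$ with the following property. Before $J_n$ begins, $b\ge n\delta/2$ on $J_n$, outside a set of measure less than $\varepsilon|J_n|$. Any $J_0$ will do.

Given $J_n$, release a copy of the gadget in it. Stop releasing at the first checkpoint $\tau$ at which the request concerned has a future booking $g$ with $\int g\ge\delta|J_n|$. Since $g\le C$, we have $g\ge\delta/2$ on a set of measure at least $\varepsilon|J_n|$.

Earlier bookings remain in place. So $b\ge(n+1)\delta/2$ on a subset of $J_n\cap(\tau,\infty)$ of positive measure. By the Lebesgue density theorem, there is an interval $J_{n+1}\subset J_n\cap(\tau,\infty)$ with the required property. We take it shorter than $1/20$ of the least lifetime in the current copy.

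It remains to check feasibility. A request of copy $n$ keeps time at least $\ell/4-\ell/20=\ell/5$ of its last quarter outside $J_{n+1}$. So copy $n$ can be served at load 1 within $J_n\setminus J_{n+1}$, and these sets are disjoint. At every stage, the earlier copies together with a complete current copy therefore form a feasible instance. This justifies the existence of each stopping time $\tau$.

Every request uses at least one of the $m$ links, and all bookings are carried out. Thus $b\le mC$ almost everywhere. Any $n>2mC/\delta$ gives a contradiction. ∎
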